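# Order-Optimal Safe Extremum Seeking among Convex Obstacles with Uncertain Measurement Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies how fast an unknown strongly convex static map can be minimized when unknown obstacles must be avoided at every instant and all measurements are delayed. The parameter moves with bounded speed in a known polytope of fixed dimension $n\ge2$. The obstacles may overlap, and each is described by a separately measured convex barrier function. A Lipschitz bound on the barriers and Hessian bounds on the objective are known. The delay varies arbitrarily in a known interval $[D,D+\tau]$, with $\tau\le D$, which includes sampled measurements. A model-free controller is constructed that is safe from the initial instant, however large $D$ is. With noise-free measurements, it converges exactly whenever the unconstrained minimizer can be reached with some unknown safety margin $\varepsilon>0$, and its settling time is $O(\log^2(1/\varepsilon))$. For every $\tau>0$, two obstacles force the same order on every safe deterministic controller, at any speed. For sufficiently high speed, the worst-case settling time is determined up to constant factors as $D\,[\log(1/\varepsilon)+\log^2(1/\varepsilon)/\log(2+D/\tau)]$.

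## 1 Introduction

Extremum seeking (ES) optimizes an unknown map from measurements of its output. The stability analysis in [2] was followed by Newton-based designs [3] and by predictors for constant delays [4]. Sampled measurements and unknown time-varying delays are treated in [5,6]. In these designs, no region of the parameter space is forbidden.

Unknown constraints have been handled by safety filters [7], logarithmic barriers [8], and primal-dual iterations with feasible queries [9]. Obstacles add a global difficulty. Quadratic programs that combine control Lyapunov functions (CLFs) with control barrier functions can create stable undesired equilibria [10]. Source seeking with navigation functions requires disjoint, sufficiently curved obstacles [11]. Among arbitrary obstacles in three or more dimensions, the travel of a tactile robot can be forced to grow as a power of the inverse clearance [12].

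The closest work is that of Ghaffari and Oliveira [1], where the objective and the barrier are both measured with delay:

$$
y(t)=\ell(\theta(t-D)),\qquad z(t)=h(\theta(t-D)).
$$

In this setting, the controller cannot stop on touching an obstacle, because it learns of the contact too late. The design in [1] uses Taylor predictors and tightens a quadratic program by their error bounds. It assumes that the tightened program is feasible and that the errors are small after a transient. Its ultimate bound also contains the limiting CLF slack, so a deadlock is not excluded.

Two questions therefore remain. Can a delayed model-free controller be safe at all times and still find every safely reachable optimizer? How much time does the delay necessarily cost? This paper addresses both for convex barrier functions, the type used in the obstacle-avoidance example of [1]. Let $\varepsilon$ be the best safety margin of a path to the optimizer. Under Assumptions 1 and 2 below, three results are obtained.

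**(a)** *Exact safety and global convergence for arbitrarily long delays.* One controller, which does not know $\varepsilon$, is safe among any $m$ convex obstacles. It settles in time $O(\log^2(1/\varepsilon))$ whenever $\varepsilon>0$. Bounded noise is allowed if it is small relative to $\varepsilon$, at the price of an explicit residual error (Theorem 4).

**(b)** *A matching lower bound.* If the delay has uncertainty $\tau>0$, every safe deterministic controller needs time $\Omega(\log^2(1/\varepsilon))$ in the worst case (Theorem 5). Locating a narrow passage takes logarithmically many approaches to a wall, and each safe approach takes logarithmically many delay periods. The two costs are shown to multiply.

**(c)** *The exact effect of delay uncertainty.* At sufficiently high speed, the bounds agree uniformly in $D$, $\tau$, and $\varepsilon$ (Corollary 6). In particular, faster sampling reduces the squared term only by the factor $\log(2+D/\tau)$.

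For an exactly constant delay and a fixed speed, the bounds leave a gap between $\log(1/\varepsilon)$ and $\log^2(1/\varepsilon)$. Unlike [1], convex barriers and a polytopic parameter set are required. Remark 2 shows that polylogarithmic settling is impossible without either.

Several classical ideas enter the proofs. Planning optimistically and repairing after a failure is the principle of [13]. The intersection-pattern argument is a form of Borsuk's nerve construction [14], and ellipsoids are used to learn half-spaces from counterexamples as in [15]. The step count for the predictor is related to Radzik's analysis of Newton's method [16]. The logarithmic gain from simultaneous tests is familiar from parallel search [17], and the lower bound uses a resisting oracle in the sense of [18].

Section 2 states the problem. Section 3 develops the search procedure without reference to time. Section 4 implements it safely under delay. Section 5 proves the lower bound on an obstacle-avoidance example, and Section 6 concludes.

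## 2 Problem Statement and Assumptions

### 2.1 Preliminary Definitions and Notation

The Euclidean norm is $\|\cdot\|$, logarithms are to base two, and $s_+=\max\{s,0\}$. Three standard facts are used.

* **Helly's theorem.** Finitely many convex sets in $\mathbb R^n$ have a common point if every $n+1$ or fewer of them do.
* **Ellipsoid lemma [19].** A half of a ball in $\mathbb R^d$ lies in an ellipsoid whose volume is at most $e^{-1/(2d+2)}$ times that of the ball.
* **Brouwer degree [20].** Let $U$ be bounded and open, $f$ continuous on $\overline U$, and $p\notin f(\partial U)$. The integer $\deg(f,U,p)$ equals one for the identity if $p\in U$. It is unchanged by deformations of $f$ and $p$ that keep $p\notin f(\partial U)$. It is additive over disjoint open subsets covering $f^{-1}(p)$, and it vanishes if $p\notin f(U)$.

### 2.2 Delayed Static Map

Let $\Theta\subset\mathbb R^n$, $n\ge2$, be a known compact convex polytope with nonempty interior and diameter $R$. The parameter obeys $\dot\theta=v$ with $\|v\|\le\bar v$, and $\theta(t)=\theta_0$ for $t\le0$. The outputs are

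$$
\begin{aligned}
y(t)&=\ell\big(\theta(t-D-d(t))\big)+\xi_0(t),\\
z_i(t)&=h_i\big(\theta(t-D-d(t))\big)+\xi_i(t),\qquad i=1,\dots,m.
\end{aligned}\tag{1}
$$

The unknown signals satisfy $0\le d(t)\le\tau$, $|\xi_0(t)|\le\nu_y$, and $|\xi_i(t)|\le\nu_z$. The constants $D>0$, $\tau\in[0,D]$, $\nu_y$, and $\nu_z$ are known. The delay of [1] corresponds to $\tau=0$, and a sawtooth $d$ describes sampling with period $\tau$.

**Assumption 1.** The unknown map $\ell$ is twice continuously differentiable, and $m_2I\preceq\nabla^2\ell\preceq M_2I$ on $\Theta$ for known $0<m_2\le M_2$. There is a point $\theta^*\in\Theta$ with $\nabla\ell(\theta^*)=0$.

Write $\kappa=M_2/m_2$. The letter $K$ denotes constants, possibly different at each occurrence, that depend only on $n,m,\kappa$. For fixed $n$, they are bounded by polynomials in $m$ and $\kappa$.

### 2.3 Control Objective and Safety Constraint

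**Assumption 2.** The barriers $h_1,\dots,h_m$ are convex and $G$-Lipschitz on $\Theta$, with $G$ known. For each facet of $\Theta$, the list contains a *wall*, equal to $G$ times the distance to the hyperplane of that facet. The other barriers are unknown.

Walls need no sensor. With $h=\min_i h_i$, the safe set is $\{\theta\in\Theta:h(\theta)\ge0\}$. It may be nonconvex or disconnected. An *instance* is a choice of maps satisfying both assumptions. Its *margin* is

$$
\varepsilon=\sup_\gamma\ \min_{s\in[0,1]}h(\gamma(s))\le GR,\tag{2}
$$

where $\gamma$ ranges over continuous paths in $\Theta$ from $\theta_0$ to $\theta^*$.

Controllers are deterministic and causal: the outputs on $[0,t]$ determine $\theta$ on $[0,t]$. Computation time is not counted. A controller is *safe* if it keeps $\theta(t)$ in the safe set for every instance with $h(\theta_0)\ge0$ and all admissible delays and noises. This includes instances whose optimizer is unreachable. The *settling time* is

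$$
T(\rho)=\inf\{t\ge0:\ \|\theta(s)-\theta^*\|\le\rho\ \text{ for all }s\ge t\}.
$$

To *sample* a point $x$, the controller holds $\theta=x$ on an interval $[t,t+\tau]$ and reads (1) at time $t+\tau+D$. Whatever $d$ is, the readings $y[x]$ and $z_i[x]$ are within $\nu_y$ of $\ell(x)$ and within $\nu_z$ of $h_i(x)$.

## 3 Delay-Free Search

This section determines which paths to try and what to learn when they fail. Define

$$
\mu_\nu=\max\Big\{20\nu_z,\ 80n\kappa^2G\sqrt{\nu_y/M_2}\Big\},\qquad
\delta_\nu=2\sqrt{n\nu_y/M_2}.
$$

Fix a *level* $\mu>0$ with $\mu_\nu\le\mu\le GR/4$, and put

$$
\delta=\frac{\mu}{40\sqrt n\,\kappa^2G}\ge\delta_\nu,\qquad \lambda=\log\frac{GR}{\mu}\ge2 .
$$

A sampled point $x$ is *clear* if $z_i[x]>\mu$ for all $i$. In that case $h(x)\ge0.95\mu$. Since the walls are among the barriers,

$$
x\text{ clear},\quad\|\theta-x\|\le\frac{\mu}{2G}
\quad\Longrightarrow\quad \theta\in\Theta,\quad h(\theta)\ge\frac\mu3 .\tag{3}
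$$

### 3.1 Gradient Estimation and Excluded Sets

Let $E$ be a $1/(4\kappa)$-net of the unit sphere with at most $(9\kappa)^n$ points. Introduce $N=m+2n+|E|$ compact convex sets $A_1,\dots,A_N$, possibly empty:

* the *obstacle sets* $A_i=\{\theta\in\Theta:h_i(\theta)\le2\mu\}$, for $i\le m$;
* the $2n$ known *start sets* $\{\theta\in\Theta:\pm(\theta-\theta_0)_k\ge2\delta\}$;
* the *target sets* $\{\theta\in\Theta:e^\top(\theta-\theta^*)\ge2\delta\}$, for $e\in E$.

A reading $z_i[x]\le\mu$ proves that $x\in A_i$. Membership in a target set is detected from the objective, as follows.

For $\eta>0$ with $\eta\ge\delta_\nu$, let $\hat g$ be the forward-difference gradient at $x$, computed from $n+1$ samples with step $\eta/\sqrt n$. With $g=\nabla\ell(x)$, Taylor's formula gives

$$
\|\hat g-g\|\le \frac{M_2\eta}2+\frac{2n\nu_y}{\eta}\le M_2\eta .\tag{4}
$$

At a clear point $x$, take $\eta=\delta$, and *accept* $x$ if $\|\hat g\|\le8\kappa M_2\delta$. Since $\|g\|\ge m_2\|x-\theta^*\|$, an accepted point satisfies

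$$
\|x-\theta^*\|\le9\kappa^2\delta .\tag{5}
$$

Otherwise, choose $e\in E$ nearest to $\hat g/\|\hat g\|$. The normalized vectors $g/\|g\|$ and $\hat g/\|\hat g\|$ differ by at most $2\|g-\hat g\|/\|\hat g\|<1/(4\kappa)$. Hence $e$ is within $1/(2\kappa)$ of $g/\|g\|$. Assumption 1 gives

$$
g^\top(x-\theta^*)\ge\frac{\|g\|\,\|x-\theta^*\|}{\kappa},\qquad
\|x-\theta^*\|\ge\frac{\|g\|}{M_2}\ge4\kappa\delta .
$$

Therefore $e^\top(x-\theta^*)\ge\|x-\theta^*\|/(2\kappa)\ge2\delta$. A point that is not accepted thus lies in an identified target set.

### 3.2 Polyhedral Models

Let $A_j^+$ be the closed $\delta$-neighborhood of $A_j$ in $\mathbb R^n$. A *group* is a nonempty set $J\subset\{1,\dots,N\}$ with $|J|\le n+1$. There are at most $N^{n+1}$ groups. A group is *separated* if $\bigcap_{j\in J}A_j^+=\emptyset$.

A *separator* for $J$ is a family of affine functions $(a_j)_{j\in J}$ such that

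$$
a_j\le0\ \text{ on }A_j,\qquad \sum_{j\in J}a_j>0\ \text{ on }\Theta .\tag{6}
$$

Writing $a_j(\theta)=\alpha_j+\beta_j^\top(\theta-\theta_0)/R$ identifies the family with a vector in $\mathbb R^{|J|(n+1)}$.

**Proposition 1.** *For each separated group $J$, there is a ball $\mathcal B_J$ of radius $r_0=\delta/(4(n+1)R)$ that consists of separators and lies within distance $4(n+1)$ of the origin.*

*Proof.* Suppose first that all $A_j$, $j\in J$, are nonempty. The function $\max_{j\in J}\operatorname{dist}(\cdot,A_j)$ has a global minimizer $\bar x\in\Theta$, because projection onto $\Theta$ increases none of these distances. Its minimum exceeds $\delta$.

The distances attaining the maximum at $\bar x$ have unit gradients $u_j$ there. Optimality gives convex weights $\omega_j$ with $\sum\omega_ju_j=0$. Put $\omega_j=0$ and $u_j=0$ for the other indices. Convexity of the distance gives $\omega_j(\delta+u_j^\top(\theta-\bar x))\le0$ on $A_j$. If some $A_j$ is empty, the same relations hold with $\omega_j=1$ for that index, all other weights zero, all $u_j=0$, and $\bar x=\theta_0$.

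The functions

$$
a_j(\theta)=\frac1R\Big[\omega_j\big(\delta+u_j^\top(\theta-\bar x)\big)-\frac{\delta}{2|J|}\Big]
$$

sum to $\delta/(2R)$ and satisfy $a_j\le-\delta/(2|J|R)$ on $A_j$. Their coefficients obey $|\alpha_j|\le2$ and $\|\beta_j\|\le1$. A coefficient perturbation of norm at most $r_0$ changes each function on $\Theta$ by at most $\sqrt2\,r_0<\delta/(2|J|R)$, so it preserves (6). ∎

A *model* assigns an ellipsoid $\mathcal E_J$ of coefficient vectors to each group. Initially, $\mathcal E_J$ is the ball of radius $4(n+1)$ about the origin. A group is *active* if $\mathcal E_J$ has at least the volume of a ball of radius $r_0$. With $(a_{J,j})_{j\in J}$ the center of $\mathcal E_J$, define

$$
Q_j=\{\theta\in\Theta:\ a_{J,j}(\theta)\le0\ \text{ for every active }J\ni j\}.
$$

The polytope $Q_j$ is a guess for $A_j$ and is never used to certify safety.

A model is *sound* if $\mathcal B_J\subset\mathcal E_J$ for every separated group. The initial model is sound. A model is *consistent* if it meets two conditions, both checkable without measurements:

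1. For every active $J$, $\sum_{j\in J}a_{J,j}>0$ on $\Theta$.
2. For every wall, $Q_j$ contains the corresponding facet. For every start set, $Q_j\supset A_j$.

Suppose a point $x\in A_j\setminus Q_j$ is known. Then $a_{J,j}(x)>0$ for some active $J$, whereas every separator has $a_j(x)\le0$. This gives a *cut*: a half-space, bounded by a hyperplane through the center of $\mathcal E_J$, that contains all separators for $J$. A violation of condition 2 supplies such a point. A violation of condition 1 gives a cut by the second part of (6).

Cuts are applied so that only finitely many updates are possible. Slightly enlarge the ellipsoid of the ellipsoid lemma, so that it contains its half-ball in its interior. It then contains all nearby half-balls. By compactness of the sphere, there is a finite list of ellipsoids such that every half of the unit ball lies in one of them. Their volume ratios are bounded by a number less than one that depends only on $n$.

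Transport this list to $\mathcal E_J$ by an affine map depending only on $\mathcal E_J$. A cut is applied by replacing $\mathcal E_J$ with a listed ellipsoid containing the retained half. This preserves soundness.

Call any model obtained by replacing one active ellipsoid with a listed one a *successor*. Each group becomes inactive after $O_n(\log(R/\delta))$ replacements. Consequently, for a fixed integer $b$ with $2\le b\le K$,

$$
\begin{gathered}
\text{each model has at most }b\text{ successors, and}\\
\text{every chain of successors from the initial model has length at most }K\lambda .
\end{gathered}\tag{7}
$$

### 3.3 Existence of a Plan

Put $H=(n+1)N^{n+1}$ and $\Lambda=(H+1)^n$. A *plan* is a polygonal path with at most $\Lambda$ segments in

$$
\Omega=\Theta\setminus\bigcup_{i\le m}Q_i
$$

that starts within $2\sqrt n\,\delta$ of $\theta_0$ and ends outside $Q_j$ for every target index $j$.

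**Proposition 2.** *If $\varepsilon\ge4\mu$, every sound and consistent model has a plan.*

*Proof.* Separated groups are active by soundness, and active groups have $\bigcap_{j\in J}Q_j=\emptyset$ by consistency. Helly's theorem therefore gives, for every nonempty index set $J$,

$$
\bigcap_{j\in J}Q_j\ne\emptyset\quad\Longrightarrow\quad\bigcap_{j\in J}A_j^+\ne\emptyset .
$$

For each $J$ satisfying the left side, choose $p_J\in\bigcap_{j\in J}A_j^+$, and let $p_\emptyset=\theta_0$. Put $J(x,s)=\{j:\operatorname{dist}(x,Q_j)<s\}$. By compactness, there is $s_0>0$ such that $p_{J(x,s)}$ is defined for all $x\in\Theta$ and $0<s\le s_0$. Define

$$
f(x)=\frac1{s_0}\int_0^{s_0}p_{J(x,s)}\,\mathrm ds .
$$

The sets $J(x,s)$ and $J(x',s)$ differ for a set of $s$ of measure at most $N\|x-x'\|$, so $f$ is continuous. If $x\in Q_j$, then $j\in J(x,s)$ for every $s>0$. By convexity,

$$
f(Q_j)\subset A_j^+\qquad\text{for all }j.\tag{8}
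$$

Take a path $\gamma$ from $\theta_0$ to $\theta^*$ on which $h>3\mu$. It avoids $A_i^+$ for $i\le m$, because $2\mu+G\delta\le3\mu$.

Each $x\in\partial\Theta$ belongs to $A_i\cap Q_i$ for some wall $i$. The segment $[x,f(x)]$ then lies in $A_i^+$ and misses $\theta_0$. Hence $\deg(f,\operatorname{int}\Theta,\theta_0)=1$.

The set $\Omega$ is open and contains the compact set $f^{-1}(\theta_0)$, by (8). Some component $U$ of $\Omega$ therefore has $\deg(f,U,\theta_0)\ne0$. Since $\partial U\subset\bigcup_{i\le m}Q_i$, the set $f(\partial U)$ misses $\gamma$. Thus $\deg(f,U,\theta^*)\ne0$ as well.

Choose $x,x'\in U$ with $f(x)=\theta_0$ and $f(x')=\theta^*$. For a start index, $\theta_0\notin A_j^+$, so $x\notin Q_j\supset A_j$. This gives $\|x-\theta_0\|<2\sqrt n\,\delta$. For a target index, $\theta^*\notin A_j^+$, so $x'\notin Q_j$.

It remains to count segments. For $p\in\Omega$, let $Z(p)$ be the subset of $\operatorname{int}\Theta$ on which every function $a_{J,j}$ that is positive at $p$ is positive. This set is open and convex, and $p\in Z(p)\subset\Omega$.

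There are at most $\Lambda$ distinct sets $Z(p)$. Indeed, choose one representative for each pattern of positive functions. For small $c>0$, the representatives lie in different open cells of the arrangement of the at most $H$ hyperplanes $\{a_{J,j}=c\}$. Such an arrangement has at most $\sum_{k\le n}\binom Hk\le\Lambda$ cells.

Since $U$ is connected, a chain of distinct, consecutively overlapping sets $Z(p)$ joins $x$ to $x'$. One segment in each gives a plan. ∎

Whether a plan exists can be decided by linear programming and a graph search over the sets $Z(p)$.

## 4 Delayed Safe Extremum Seeking

### 4.1 Predictor Design

A plan may cross an obstacle, so each move along it must be certified from readings already received. For a convex barrier, a secant extended beyond its endpoints is a lower bound. This replaces the Taylor predictor of [1] and needs no remainder estimate.

Parametrize a segment by arc length as $x(s)$, $0\le s\le\bar s$, and extend it to negative $s$. Write $\phi_i(s)=h_i(x(s))$ and $z_i[s]=z_i[x(s)]$. Suppose $x(0)$ has been reached safely.

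The procedure keeps a rear point $r$ and a front point $s$, initially $r=-\mu/(2G)$ and $s=0$. Each new front point, including the first, is sampled. If $z_i[s]\le\mu$ for some $i$, the procedure stops and *reports* $(x(s),i)$. Otherwise, while $s<\bar s$, it samples $x(r)$ and applies

$$
\begin{cases}
s\leftarrow\min\{2s-r,\ \bar s\}, & \text{if } z_i[r]\le\frac32 z_i[s]\text{ for all }i\quad(\textit{advance}),\\[2pt]
r\leftarrow(r+s)/2, & \text{otherwise}\quad(\textit{contraction}).
\end{cases}\tag{9}
$$

**Proposition 3.** *All motion requested by the procedure takes place in $\{\theta\in\Theta:h\ge\mu/3\}$. After $O(m\lambda)$ samples, it either reports a point of the segment that lies in $A_i$ or finds $x(\bar s)$ clear.*

*Proof.* The initial interval $[r,s]$ is covered by (3). For an advance and $t\in[s,\min\{2s-r,\bar s\}]$, convexity gives

$$
\phi_i(t)\ge\min\{\phi_i(s),\,2\phi_i(s)-\phi_i(r)\}\ge\tfrac12z_i[s]-3\nu_z\ge\mu/3 .
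$$

All other motion is inside intervals already certified.

Charge each contraction to an index $i$ with $z_i[r]>\frac32z_i[s]$. Since $\nu_z\le z_i[s]/20$, it follows that $\phi_i(r)\ge1.45z_i[s]$ and $\phi_i(s)\le1.05z_i[s]$. Thus $\phi_i(s)\le\frac34\phi_i(r)$. The Lipschitz bound and convexity now yield

$$
\mu\le\phi_i(r)\le4GR,\qquad \phi_i\Big(\frac{r+s}2\Big)\le\frac78\,\phi_i(r).\tag{10}
$$

Moreover, $\phi_i(s)<\phi_i(r)$ implies that $\phi_i$ is nonincreasing to the left of $r$. The rear point never decreases. Hence, from one contraction charged to $i$ to the next, $\phi_i(r)$ is multiplied by at most $7/8$. By (10), each index is charged $O(\lambda)$ times.

The width $s-r$ starts at $\mu/(2G)$ and never exceeds $R$. Each contraction halves it, and each advance except the last doubles it. The number of advances therefore exceeds the number of contractions by at most $\lambda+2$. ∎

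### 4.2 Controller Formulation

Suppose $\theta_0$ is clear. A model is *tested* as follows.

1. If the model is inconsistent, apply the resulting cut and return the successor.
2. If it is consistent but has no plan, return *failure*.
3. Otherwise, move to the start of a plan and apply (9) to its segments in order. If a point is reported, apply the resulting cut and return the successor.
4. If the end of the plan is clear, estimate the gradient there as in Section 3.1. Return the point if it is accepted. Otherwise, apply the cut from the identified target set and return the successor.

In steps 3 and 4, the point used for the cut lies in $A_j\setminus Q_j$, by the definition of a plan. By (3) and Proposition 3, testing is safe for *every* model, whether sound or not. A test uses at most $K\lambda$ samples.

Several tests can share the same waiting time. Define

$$
\sigma=\tau+\frac R{\bar v},\qquad W=\frac D\sigma,\qquad p=\max\{1,\lfloor\log_bW\rfloor\}.
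$$

In a *batch*, the controller tests all models reachable from the current one in fewer than $p$ successor steps. There are at most $1+b+\dots+b^{p-1}\le\max\{1,W\}$ of them.

The tests proceed in *rounds*. In each round, the controller visits the next sample point of every unfinished test. It goes from $\theta_0$ along the route certified by that test, holds for time $\tau$, and retraces the route. After the last visit it waits for time $D$. Each route has length at most $(\Lambda+2)R$, so a round lasts at most

$$
D+\max\{1,W\}\Big(\tau+\frac{2(\Lambda+2)R}{\bar v}\Big)\le K(D+\sigma).\tag{11}
$$

When all tests have finished, their outcomes are followed from the current model. This advances it by $p$ successors, unless acceptance or failure occurs first.

An *epoch* at level $\mu$ samples $\theta_0$ and fails if it is not clear. Otherwise, it runs batches from the initial model until acceptance or failure. The controller runs epochs at the levels

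$$
\mu_k=\max\{\mu_\nu,\ 2^{-2^k}GR\},\qquad k=1,2,\dots\tag{12}
$$

until a point $x_0$ is accepted. If $\mu_\nu>GR/4$, it simply stays at $\theta_0$.

After acceptance, the controller moves to $x_0$ along the certified route and iterates

$$
x_{k+1}=x_k-\frac{\hat g_k}{M_2},\qquad \eta_k=\max\{\delta q^k,\delta_\nu\},\qquad q=1-\frac1{2\kappa}.\tag{13}
$$

Here $\delta$ belongs to the accepting epoch, and $\hat g_k$ is the estimate (4) at $x_k$ with $\eta=\eta_k$. All moves in this final stage are straight.

### 4.3 Safety and Settling-Time Analysis

Safety during the epochs has already been established. For (13), Assumption 1 and (4) give

$$
\|x_{k+1}-\theta^*\|\le(1-1/\kappa)\|x_k-\theta^*\|+\eta_k .
$$

Starting from (5), induction yields $\|x_k-\theta^*\|\le9\kappa^2\delta q^k+\kappa\delta_\nu$. From iteration $k$ onward, the trajectory, including its probing moves, therefore satisfies

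$$
\|\theta-\theta^*\|\le9\kappa^2\delta q^k+\kappa\delta_\nu+\eta_k\le\min\{11\kappa^2\delta,\ Rq^k+2\kappa\delta_\nu\}.\tag{14}
$$

In particular, $\|\theta-x_0\|\le20\kappa^2\delta\le\mu/(2G)$. By (3), each step of this induction stays in the safe set.

Next, consider the duration of an epoch. Since $W<b^{p+1}$, one has $\log(2+W)\le Kp$. By (7), an epoch has at most $1+K\lambda/p$ batches, each with at most $K\lambda$ rounds. By (11), it lasts at most

$$
K(D+\sigma)\Big[\lambda+\frac{\lambda^2}{\log(2+W)}\Big].\tag{15}
$$

If $4\mu\le\varepsilon$, the point $\theta_0$ is clear. Every model on the chain actually followed is sound, so Proposition 2 excludes failure. The epoch then ends in acceptance.

Suppose $\varepsilon>0$ and $\varepsilon\ge4\mu_\nu$, and put $L=\log(4GR/\varepsilon)\ge2$. Acceptance occurs no later than the first epoch with $2^k\ge L$, and that epoch has $2^k\le2L$. In epoch $k$, $\lambda\le2^k$. The bounds (15) thus sum to at most a constant times their value at $\lambda=L$.

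Finally, each iteration of (13) takes time at most $K(D+\sigma)$, and $Rq^k\le\rho$ after $K\log(2R/\rho)$ iterations. This proves the first main result.

**Theorem 4.** *Consider system (1) under Assumptions 1 and 2, with any $D>0$, $\tau\in[0,D]$, and $\bar v>0$. The controller of Section 4.2, which does not use $\varepsilon$, is safe. If $\varepsilon>0$ and $\varepsilon\ge4\mu_\nu$, then for every $\rho\in(0,R]$,*

$$
T(\rho+2\kappa\delta_\nu)\le K(D+\sigma)\Big[L+\frac{L^2}{\log(2+D/\sigma)}+\log\frac{2R}\rho\Big],\tag{16}
$$

*where $L=\log(4GR/\varepsilon)$ and $\sigma=\tau+R/\bar v$. In particular, without noise, $\theta(t)$ converges exponentially to $\theta^*$ whenever $\theta_0$ and $\theta^*$ lie in the same connected component of $\{h>0\}$.*

**Remark 1.** The guarantees concern the applied parameter, including all probing, from $t=0$. The barriers need not be differentiable, and a conservative value of $G$ affects (16) only through $L$. The constant $K$ has not been optimized, and its polynomial degree grows rapidly with $n$.

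## 5 A Case Study: A Hidden Passage between Two Obstacles

The square in (16) arises because every test may approach an obstacle anew. The following example shows that no safe deterministic controller can avoid this repeated cost. A narrow passage is hidden in a curved wall, and information about its location is visible only very close to the wall.

### 5.1 The Instances

Let $\Theta=[-1,1]\times[-4,2]\times[-1,1]^{n-2}$, with first two coordinates $(x,w)$. Take

$$
\theta_0=(0,1,0,\dots,0),\qquad\theta^*=(0,-3,0,\dots,0),\qquad \ell(\theta)=\tfrac12\|\theta-\theta^*\|^2 .
$$

There are two unknown barriers besides the walls, $G=14$, and there is no noise. Let $u=w+x^2$ be the height above the parabola $w=-x^2$.

For $\tau>0$, choose $d$ so that $t-D-d(t)=\tau\lfloor(t-D)/\tau\rfloor$. In this section, a *sample* is a point $\theta(j\tau)$, $j\ge0$, counted once for each $j$. For $\tau=0$, every point $\theta(t)$, $t\ge0$, is a sample.

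Fix a safe controller and a number $0<\varepsilon\le2^{-30}$. Put

$$
P=\lfloor\tfrac1{10}\log(1/\varepsilon)\rfloor\ge3,\qquad c_j=2^{-8P-j}.
$$

Given nested intervals $I_j=[l_j,r_j]$, $0\le j\le k$, with $I_0=[-\frac12,\frac12]$, let $\mathcal H_k$ be the instance with $h_i=f_i-\varepsilon$, where

$$
\begin{aligned}
f_1&=\max\Big\{u_+^2,\ -2-w,\ \max_{j\le k}c_j(x-r_j)\Big\},\\
f_2&=\max\Big\{u_+^2,\ -2-w,\ \max_{j\le k}c_j(l_j-x)\Big\}.
\end{aligned}\tag{17}
$$

These functions are convex, with Lipschitz constant at most $6\sqrt5<G$, and $h(\theta_0)>0$. The passage is still closed in $\mathcal H_k$. It will be opened inside the last interval.

The following observation is used repeatedly. If a second instance gives the same outputs on $[0,t]$ along the trajectory of the first, then the two closed-loop trajectories agree on $[0,t]$. This follows from causality by induction over intervals of length $D$.

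### 5.2 Safety Limits the Rate of Descent

In the run on $\mathcal H_k$, every point $\theta(t)$ has a *parent* $\theta'$ such that

$$
u'>0,\qquad u>\tfrac12u'+(x-x')^2 .\tag{18}
$$

The parent is either $\theta_0$ or a sample taken at or before time $t-D$, and primes denote its coordinates.

To prove this, argue by induction over intervals of length $D$, so that all candidate parents have $u'>0$. At each candidate $\theta'$, choose a term attaining the maximum in $f_i$, and let $a_{i,\theta'}$ be its linearization there. The term $-2-w$ is never chosen, since it is negative when $u'>0$. Define

$$
\tilde h_i=\sup_{\theta'}a_{i,\theta'}-\varepsilon .
$$

This function is convex and $G$-Lipschitz, and it equals $h_i$ at every candidate. The instance with barriers $\tilde h_i$ therefore produces the same point $\theta(t)$. Safety on that instance implies that, for each $i\in\{1,2\}$, some $a_{i,\theta'}$ is positive at $\theta(t)$.

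Because the intervals are nested, the inequalities $x>r_j$ and $x<l_{j'}$ cannot both hold. At least one of the two positive functions is thus a linearization of $u^2$. Its value is

$$
u'^2+2u'\big(u-u'-(x-x')^2\big),
$$

and its positivity is exactly (18).

### 5.3 Hiding the Passage

For $\tau>0$, let $M=\lceil D/\tau+2\rceil$, and let $S$ be the largest integer with $(5M)^S\le2^{P-2}$. For $\tau=0$, let $S=0$. Put $t_k=(k+1)PD$. Write $3I$ and $5I$ for the dilations of an interval $I$ about its midpoint.

Intervals $I_0\supset\dots\supset I_S$, each of length at least $4\cdot2^{-P}$, will be chosen so that the run on $\mathcal H_k$ has two properties.

* **(A$_k$)** Every sample taken before $t_k$ with $x\in3I_k$ has $u>2^{-4P}$.
* **(B$_k$)** If $\tau>0$, fewer than $PM$ samples taken before $t_k$ have $x\in I_k$.

Property (A$_k$) makes changes of the following form invisible:

$$
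\begin{gathered}
\text{adding a term at most }c_{k+1}(x-l_k)\text{ to the maximum in }f_1,\\
\text{and a term at most }c_{k+1}(r_k-x)\text{ to the maximum in }f_2 .
\end{gathered}\tag{19}
$$

Indeed, consider $f_1$ at a sample taken before $t_k$. If $x\le l_k$, the new term is nonpositive. If $x\ge r_k+|I_k|$, it is at most $2c_{k+1}(x-r_k)=c_k(x-r_k)$. If $x\in3I_k$, it is at most $2^{-8P}<u^2$. In each case $f_1$ is unchanged, and the argument for $f_2$ is symmetric. Hence (19) does not alter the trajectory on $[0,t_k]$.

For $k=0$, a sample taken before $PD$ is linked to $\theta_0$ by at most $P$ parent steps. Since $u(\theta_0)=1$, (18) gives $u>2^{-P}$, which proves (A$_0$). For $\tau>0$, a time interval of length $PD$ contains at most $PD/\tau+1$ samples, which proves (B$_0$).

Suppose both properties hold for some $k<S$. Divide $I_k$ into $M$ equal pieces. By (B$_k$), the interior of one piece contains the $x$-coordinates of fewer than $P$ samples taken before $t_k$. Let $I_{k+1}$ be the middle fifth of that piece. Then $|I_{k+1}|=(5M)^{-k-1}\ge4\cdot2^{-P}$.

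The change from $\mathcal H_k$ to $\mathcal H_{k+1}$ has the form (19), so the two runs agree until $t_k$. Fewer than $P+PD/\tau+1\le PM$ samples before $t_{k+1}$ then have $x\in I_{k+1}$. This proves (B$_{k+1}$).

Suppose a sample taken before $t_{k+1}$ has $x\in3I_{k+1}$ and $u\le2^{-4P}$. By (18), its $j$th ancestor has height less than $2^{j-4P}<1$ for $1\le j\le2P$. None of these ancestors is $\theta_0$, so all are samples. Again by (18), their $x$-coordinates differ from $x$ by less than

$$
\sum_{j=0}^{2P-1}2^{j/2-2P}<3\cdot2^{-P}<|I_{k+1}| .
$$

These coordinates therefore lie in the interior of $5I_{k+1}$, which is the chosen piece. Each parent step goes back in time by at least $D$. The ancestors with $P\le j\le2P$ are thus $P+1$ different samples taken before $t_k$. This contradicts the choice of the piece and proves (A$_{k+1}$).

Finally, open the passage. In $\mathcal H_S$, add the term $c_{S+1}(x-l_S)$ to the maximum in $f_1$ and the term $c_{S+1}(r_S-x)$ to the maximum in $f_2$. At the midpoint $\bar x$ of $I_S$, both terms equal

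$$
\tfrac12c_{S+1}|I_S|\ge2^{-9P-S}\ge2\varepsilon ,
$$

because $S\le P-2$ and $2^{-10P}\ge\varepsilon$. Also, $f_1,f_2\ge1$ where $w=1$ or $w=-3$. The polygonal path

$$
(0,1)\to(\bar x,1)\to(\bar x,-3)\to(0,-3),
$$

with all other coordinates zero, therefore has $h\ge\varepsilon$.

This last change also has the form (19). At time $t_S$, the parameter still has $u>0$, and hence $w>-1$. It is farther than $1$ from $\theta^*$, so $T(1)\ge(S+1)PD$. Moreover, $S+1\ge1$, and $S+1>(P-2)/\log(5M)$ when $\tau>0$. This proves the second main result.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Consider the noise-free setting of Section 5.1, with $n\ge2$, $D>0$, $\tau\in[0,D]$, and any speed bound. For every safe deterministic controller and every $0<\varepsilon\le2^{-30}$, there are an admissible delay and an instance with two obstacles and margin at least $\varepsilon$ for which*

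$$
T(1)\ge c\,D\Big[\log\frac1\varepsilon+\frac{\log^2(1/\varepsilon)}{\log(2+D/\tau)}\Big].\tag{20}
$$

*The second term is read as zero when $\tau=0$. The bound holds even if the controller knows $\ell$, $\varepsilon$, and the delay signal.*

Fix the polytope, initial point, objective, and constants $m$ and $G$ of Section 5.1, without noise. Let $T^*(\varepsilon)$ be the infimum, over safe deterministic controllers, of the worst value of $T(1)$ over admissible delays and barriers with margin at least $\varepsilon$.

**Corollary 6.** *For fixed $D\ge\tau>0$ and $\bar v>0$, $T^*(\varepsilon)$ has exact order $\log^2(1/\varepsilon)$ as $\varepsilon\to0$. Moreover, if $\tau\in[0,D]$, $\varepsilon\le2^{-30}$, and $R/\bar v\le\max\{\tau,\varepsilon D\}$, then*

$$
T^*(\varepsilon)\asymp D\Big[\log\frac1\varepsilon+\frac{\log^2(1/\varepsilon)}{\log(2+D/\tau)}\Big],
$$

*with constants depending only on $n$.*

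*Proof.* The first claim follows by comparing (16) and (20). For the second, $\sigma\le2\max\{\tau,\varepsilon D\}\le2D$. If $\tau\ge\varepsilon D$, then $D/\sigma\ge D/(2\tau)$, so (16) matches (20). Otherwise, $D/\sigma\ge1/(2\varepsilon)$, and (16) is $O(D\log(1/\varepsilon))$. ∎

**Remark 2.** Each structural hypothesis is needed for polylogarithmic settling. Take $n=2$ and $\tau=0$, with the start at $x=0$ and the optimizer at $x=1$. Suppose that, for each $s\ge0$, some alternative instance has the same outputs on $\{x\le s\}$ and no safe point on $\{x=s+\Delta\}$. Induction then gives $x(t)\le j\Delta$ for $t\le jD$, so $T(1/2)\ge D(1/(2\Delta)-1)$. The following instances have margin of order $\varepsilon$.

* *Nonconvex barriers.* On $[-1,2]\times[-1,1]$, compare $h_1\equiv\varepsilon$ with $\varepsilon-2\varepsilon\chi((x-s)/\varepsilon^{1/3})$, where $\chi$ is a smooth step from $0$ to $1$ on $[0,1]$. Three derivatives are uniformly bounded, as in [1], and $\Delta=\varepsilon^{1/3}$.
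* *Only the smallest barrier is measured.* On the same rectangle, take $h_1\equiv h_2\equiv\varepsilon$, and replace $h_2$ by $\varepsilon+s-x$. Here $\Delta=2\varepsilon$.
* *A curved parameter set.* Take $\Theta=\{-4\le w\le-x^2\}$ and $h_1=2\varepsilon+w+x^2$, with the start and optimizer on $w=-x^2-\varepsilon$. The alternative $h_1-(x-s)_+^2$ is convex, and $\Delta=2\sqrt\varepsilon$.

## 6 Conclusion

For separately measured convex barriers on a known polytope, delayed measurements are compatible with exact safety and global convergence. The controller uses secant prediction to certify each move and a learned polyhedral model to avoid deadlock. Its settling time is polylogarithmic in the inverse safety margin.

With any fixed positive delay uncertainty, the order $\log^2(1/\varepsilon)$ is optimal among safe deterministic controllers, already for two obstacles in the plane. At sufficiently high speed, the dependence on the delay and its uncertainty is also determined up to constants. The exact order for a constant delay at fixed speed remains open, as do the corresponding lower bound for randomized controllers and the best dependence on $n$, $m$, and $\kappa$.
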